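# A log-determinant solution of multi-layer matrix denoising for full-width attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-optimal theory of deep attention-indexed models rests on a denoising problem: recover $L$ independent weight matrices observed under Gaussian noise that is correlated across layers. For $L\ge2$ this is a noncommutative multi-matrix model, and it was left open. We solve it for tied Gaussian key-query weights whose width is at least the embedding dimension, for every fixed $L$ and every positive definite noise covariance. In high dimension, the posterior mean is the minimizer of an explicit strongly convex log-determinant functional. The minimum gives the free entropy, and a dimension-independent number of iterations finds the minimizer to any fixed accuracy. At arbitrary proportional widths, we prove that the posterior mean satisfies the same stationarity equation on average over the noise level. For narrow layers below an explicit signal-to-noise threshold, we also prove that the free entropy converges and that noncommutative polynomials are asymptotically Bayes-optimal.

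## 1 Introduction

Self-attention [1] compares tokens through matrices whose rank is comparable to the embedding dimension. Boncoraglio, Troiani, Erba and Zdeborová [2] introduced the attention-indexed model (AIM) to study how many samples are needed to learn such matrices. Their replica analysis splits a network with $L$ layers into two parts. The output channel is a finite-dimensional integral. The prior channel is a denoising problem for $L$ large matrices.

For one layer, the prior channel can be diagonalized. The optimal denoiser shrinks eigenvalues, and the free entropy is a logarithmic energy. All the learning curves in [2] concern this case.

**The $L$-wise denoising problem.** In a deep network the output depends jointly on all layers, so the effective noise is correlated across them. The observed matrices do not commute, and the posterior couples their eigenbases. The authors of [2] single out the free entropy and the optimal denoiser of this problem as open. Without them, their state evolution cannot be evaluated and their approximate message passing (AMP) algorithm cannot be run. They suggest low-degree polynomials as a substitute for the denoiser.

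**Our contributions.** We treat the tied Wishart prior of [2], with widths $r_\ell\sim\rho_\ell d$ and a positive definite signal-to-noise matrix $\hat q$.

1. For full-width layers, $r_\ell\ge d$, we solve the problem for all $L$ and $\hat q$. One convex program gives the denoiser, its error matrix and the free entropy (Theorem 3.1).
2. At every width, the posterior mean asymptotically satisfies a closed rational equation, and the posterior covariance matrix $V$ defined below is an explicit function of the mean. This holds on average over the noise level (Theorem 4.1).
3. If $\hat q_{\ell\ell}(1-\sqrt{\rho_\ell})_+^2\le\rho_\ell$ for every layer, no averaging is needed, the free entropy converges, and polynomial denoisers approach the Bayes error (Theorem 4.2). This includes singular priors, which are not log-concave. It places no condition on the correlations between layers.

The mechanism is short. Integration by parts in the noise defines an operator $G_\ell$ that behaves like a creation operator. Integration by parts in the weights gives an exact equation for the posterior mean that is linear in $G_\ell$. The commutation relation of $G_\ell$ with its adjoint then closes the equations.

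**Further related work.** For $L=1$, the optimal denoiser is the rotationally invariant estimator [3]. Its information-theoretic analysis [4, 5, 6] uses the HCIZ integral [7, 8, 9]. Semerjian [10] studied its approximation by polynomials. TAP-type equations at extensive rank were developed perturbatively in [11]. Free denoising from a single observed variable is treated in [12]. To our knowledge, no explicit solution was known for $L\ge2$ and general $\hat q$.

The closest general result is due to Jekel [13]. He proves that conditional expectations and entropies converge to their free analogues for potentials that are uniformly convex and semi-concave. The Wishart potential is not of this type, and his limits are not given by closed equations. Other multi-matrix free energies are known perturbatively [14]. In general, classical entropy and Fisher information need not match their free counterparts [15, 16], so polynomial optimality is not automatic.

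We use several known ideas. The operators $T_\ell$ and $G_\ell$ are finite-dimensional versions of operators built from Voiculescu's difference quotient [17]. Lemma B.1 is a quantitative matrix version of an identity of Dabrowski [18]. Lemma B.2 is an identity of Stein–Haff type [19]. The log-determinant convexity in Appendix D appears in [20].

## 2 Setting

Fix $L$ and a positive definite $L\times L$ matrix $\hat q$, with smallest eigenvalue $\lambda$. Let $d\to\infty$ with $r_\ell/d\to\rho_\ell\in(0,\infty)$, and put $\theta_\ell=\sqrt{r_\ell/d}$. We observe

$$
Y_\ell=S_\ell+\sum_{k=1}^L(\hat q^{-1/2})_{\ell k}\,\Xi_k,\qquad S_\ell=\frac{W_\ell W_\ell^\top}{\sqrt{r_\ell d}} .\tag{1}
$$

The matrices $W_\ell\in\mathbb R^{d\times r_\ell}$ have standard Gaussian entries. The $\Xi_k$ are GOE matrices with entry variances $(1+\delta_{ab})/d$. All are independent. This is the problem of [2] with $\Delta=\hat q^{-1}$.

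Write $\tau=d^{-1}\operatorname{Tr}$ and $|X|^2=\tau(X^\top X)$, summed over the components of a tuple or block matrix. Put $\|X\|^2=\mathbb E|X|^2$ and $\langle\cdot\rangle=\mathbb E[\,\cdot\mid Y]$. Define

$$
\hat S_\ell=\langle S_\ell\rangle,\qquad \hat P_\ell=\hat S_\ell/\theta_\ell,\qquad V_{\ell k}=\langle S_\ell S_k\rangle-\hat S_\ell\hat S_k .
$$

The Bayes error matrix is $M^{(d)}_{\ell k}(\hat q)=\mathbb E\,\tau(V_{\ell k})$. The normalized mutual information is $i_d(\hat q)=d^{-2}I(S;Y)$.

**The functional.** Let $P=(P_1,\dots,P_L)$ be positive definite $d\times d$ matrices, and let $D=\operatorname{diag}(P_1,\dots,P_L)$. Identifying $\hat q$ with $\hat q\otimes I_d$, set

$$
\begin{aligned}
\mathcal F(P)={}&\frac12\sum_{\ell,k}\hat q_{\ell k}\,\tau\big[(Y_\ell-\theta_\ell P_\ell)(Y_k-\theta_kP_k)\big]\\
&+\sum_\ell\theta_\ell^2\,\tau\big(P_\ell-I-\log P_\ell\big)+\frac1d\log\det\big(I+\hat q^{1/2}D\hat q^{1/2}\big).
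\end{aligned}\tag{2}
$$

Define the block matrices

$$
\mathcal K(P)=(\hat q^{-1}+D)^{-1},\qquad \mathcal V(P)=(\hat q+D^{-1})^{-1}.
$$

The gradient of $\mathcal F$ for the inner product given by $\tau$ is $\nabla_\ell\mathcal F=B_\ell(P)-\theta_\ell^2P_\ell^{-1}$. Its stationary points therefore solve

$$
\theta_\ell^2P_\ell^{-1}=B_\ell(P):=\theta_\ell^2I-\theta_\ell\sum_k\hat q_{\ell k}(Y_k-\theta_kP_k)+\mathcal K_{\ell\ell}(P).\tag{3}
$$

**The limit $d=\infty$.** The matrices $(S,\Xi)$ converge in noncommutative distribution to a free family $(s,z)$, with $s_\ell$ Marchenko–Pastur and $z_\ell$ semicircular. Let $y=s+\hat q^{-1/2}z$, and let $\mathcal N$ be the von Neumann algebra generated by $y$. Write $m_\ell$ for the conditional expectation of $s_\ell$ onto $\mathcal N$. It is the $L^2$ projection of $s_\ell$ onto the closure of the polynomials in $y$.

Replacing $Y$ by $y$ and $\theta_\ell$ by $\sqrt{\rho_\ell}$ in (2) defines a functional $\mathcal F_\infty$ on positive invertible tuples in $\mathcal N$. Its last term is read as $(\operatorname{Tr}_L\otimes\tau)\log(I+\hat q^{1/2}D\hat q^{1/2})$.

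## 3 Statistical and computational limits at full width

**Theorem 3.1 (Solution of $L$-wise denoising).** *Suppose $r_\ell\ge d$ for every $\ell$, and let $\hat q$ be any positive definite matrix.*

1. *The functional $\mathcal F$ is $\lambda$-strongly convex and has a unique minimizer $P^\star(Y)$. The iterates of Algorithm 1 satisfy*
$$|P^{(n)}-P^\star|^2\le\frac2\lambda\Big(1-\frac{\lambda}{\lambda+2\Lambda}\Big)^n\mathcal F(I,\dots,I),$$
*and $\mathbb E\,\mathcal F(I,\dots,I)$ is bounded uniformly in $d$.*
2. *The minimizer is Bayes-optimal: $\|\hat S_\ell-\theta_\ell P^\star_\ell\|\to0$.*
3. *The unique minimizer of $\mathcal F_\infty$ is $p^\star=(m_\ell/\sqrt{\rho_\ell})_\ell$. The following limits exist and satisfy*
$$\lim_d M^{(d)}_{\ell k}=\lim_d\mathbb E\,\tau\big[\mathcal V_{\ell k}(P^\star)\big]=\tau\big[\mathcal V_{\ell k}(p^\star)\big],\tag{4}$$
$$\lim_d i_d(\hat q)=\frac14\lim_d\mathbb E\min\mathcal F-\frac L8=\frac14\min\mathcal F_\infty-\frac L8 .\tag{5}$$

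> **Algorithm 1.** Set $\Lambda=\|\hat q\|_{\rm op}^2+\|\hat q\|_{\rm op}\max_\ell\theta_\ell^2$ and $\varphi_\ell(x)=\frac12\big(x+\sqrt{x^2+4\theta_\ell^2/\Lambda}\big)$.
>
> Start from $P^{(0)}_\ell=I$ and iterate
> $$P_\ell^{(n+1)}=\varphi_\ell\big(P_\ell^{(n)}-\Lambda^{-1}B_\ell(P^{(n)})\big),$$
> where $\varphi_\ell$ acts on eigenvalues. Output $(\theta_\ell P_\ell^{(n)})_\ell$.

Each iteration requires one inversion of an $Ld\times Ld$ matrix and $L$ eigendecompositions. The proof is in Appendix D.

For $r_\ell>d$, up to a constant and $O(1/d)$ changes in the coefficients, $\mathcal F$ equals $-2d^{-2}$ times the log-posterior density plus $d^{-1}\log\det(\hat q+D^{-1})$. This single term is thus the whole correction that turns the posterior mode into the posterior mean. It plays the role of the Onsager term in a TAP free energy.

**Consequences for attention-indexed models.** Put $Q_{\ell k}=\sqrt{\rho_\ell\rho_k}+\delta_{\ell k}$. Expanding the Gaussian likelihood shows that the prior free entropy of [2] is $I_{\rm in}=\frac14\operatorname{Tr}(\hat qQ)-\lim i_d$. Their overlap is $q=Q-\lim M^{(d)}$. Theorem 3.1 therefore gives the following.

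**Corollary 3.2 (The prior channel at any depth).** *If $r_\ell\ge d$ for all $\ell$, then*

$$
I_{\rm in}(\hat q)=\tfrac14\operatorname{Tr}(\hat qQ)+\tfrac L8-\tfrac14\min\mathcal F_\infty,\qquad q_{\ell k}=Q_{\ell k}-\tau\big[(\hat q+D^{-1})^{-1}_{\ell k}\big],
$$

*where $D=\operatorname{diag}(p^\star)$. The optimal denoiser $g_{\rm in}$ agrees asymptotically in mean square with $Y\mapsto(\theta_\ell P^\star_\ell(Y))_\ell$.*

These are the quantities that were missing from Results 3.1 and 3.2 of [2]. The reduction from attention learning to problem (1) is the prediction of [2], and we do not prove it here.

## 4 Results for layers of arbitrary width

When $\rho_\ell<1$, the prior lives on singular matrices and $\mathcal F$ need not be convex. Equation (3) still holds.

**Theorem 4.1 (The equation at every width).** *Let $\rho_1,\dots,\rho_L>0$ be arbitrary, let $\hat q$ be positive definite, and let $0<t_0<t_1<\infty$. Then $\hat P_\ell$ is positive definite, and there is a constant $C$ independent of $d$ such that*

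$$
\int_{t_0}^{t_1}\Big(\|\nabla\mathcal F(\hat P)\|^2+\|V-\mathcal V(\hat P)\|^2\Big)\,dt\le C\,d^{-1/4}.
$$

*The integrand is evaluated at the signal-to-noise matrix $t\hat q$.*

The next theorem identifies the relevant solution under the condition

$$
\hat q_{\ell\ell}\,(1-\sqrt{\rho_\ell})_+^2\le\rho_\ell\qquad\text{for every }\ell.\tag{U}
$$

This is automatic for $\rho_\ell\ge1$. It allows $\hat q_{\ell\ell}\le71$ at $\rho_\ell=0.8$, and $\hat q_{\ell\ell}\le5.8$ at $\rho_\ell=0.5$.

**Theorem 4.2 (Optimality of polynomials).** *Let $\hat q$ be positive definite and satisfy* (U).

1. *For every real noncommutative polynomial $f$,*
$$\|\hat S_\ell-f(Y)\|\to\|m_\ell-f(y)\|_{L^2}.$$
*In particular, polynomials of fixed degree come arbitrarily close to the Bayes error.*
2. *We have $\|\nabla\mathcal F(\hat P)\|\to0$. The tuple $p^\star=(m_\ell/\sqrt{\rho_\ell})_\ell$ is positive and invertible, and it solves* (3) *in $\mathcal N$.*
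3. *The error matrix converges to $M_{\ell k}(\hat q)=\tau[\mathcal V_{\ell k}(p^\star)]$, and*
$$i_d(\hat q)\to\frac14\int_0^1\operatorname{Tr}\big(\hat q\,M(t\hat q)\big)\,dt .$$

These theorems are proved in Appendices B and C.

**One layer.** As a check, take $L=1$ and $\theta=\sqrt\rho$. Let $g$ be the boundary value of the Stieltjes transform of $y$ at a point $x$ in the bulk, so that

$$x=\frac1g+\frac{\rho}{\theta-g}+\frac g{\hat q}.$$

Put $P=\rho/|\theta-g|^2$. The imaginary part of this equation gives $|g|^2=(\hat q^{-1}+P)^{-1}$. The real part gives $\theta P=x-2\operatorname{Re}g/\hat q$, which is the estimator of [3]. Expanding $\rho/P=|\theta-g|^2$ now gives (3).

**What remains open.** When (U) fails, we do not prove that the free entropy converges, nor which solution of (3) the posterior selects. Formula (5) is proved only for $r_\ell\ge d$. Our arguments use the Wishart prior and do not cover general rotationally invariant priors.

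## Appendix A. Notations and standard facts

Write $(F,F')=\mathbb E\,\tau(F^\top F')$ for matrix-valued functions of $Y$. Posterior covariances are denoted by $\langle\,\cdot\,;\cdot\,\rangle$. A scalar added to a matrix means that multiple of $I$.

**Bounded sequences.** A sequence of random matrices or scalars $X$ is *bounded, with constant $C$*, if $(\|X\|_{\rm op}-C)_+\to0$ in every $L^p$, $p<\infty$. Sums, products and conditional expectations of bounded sequences are bounded. If $X$ and $X'$ are bounded, Cauchy–Schwarz gives

$$
\|XX'\|^2\le\big(\mathbb E\|X\|_{\rm op}^4|X'|^2\big)^{1/2}\|X'\|\le C\|X'\|.\tag{6}
$$

The same holds for $X'X$. Our bounds are uniform for $\hat q$ in compact sets of positive definite matrices.

**Asymptotic freeness.** The matrices $S_\ell$ and $\Xi_\ell$ are bounded [21]. For every polynomial $f$, we have $\tau f(S,\Xi)\to\tau f(s,z)$ in probability [22], and hence in every $L^p$. By conditional Jensen,

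$$
\tau\big(f(Y)\hat S_\ell\big)\to\tau\big(f(y)s_\ell\big)=\tau\big(f(y)m_\ell\big)\quad\text{in every }L^p.\tag{7}
$$

**Gaussian channels.** Suppose a random vector $x$ with finite moments is observed as $\sqrt t\,x+g$, with $g$ standard Gaussian. Let $\Sigma_t$ be its posterior covariance. Then [23, 24]

$$\frac{dI}{dt}=\frac12\mathbb E\operatorname{Tr}\Sigma_t,\qquad \frac d{dt}\mathbb E\operatorname{Tr}\Sigma_t=-\mathbb E\operatorname{Tr}\Sigma_t^2 .$$

Apply this to $x=\sqrt{d/2}\,\hat q^{1/2}S$, with the Frobenius inner product. Define

$$
e_d(t)=\operatorname{Tr}\big(\hat q\,M^{(d)}(t\hat q)\big),\qquad \chi^2=\sum_{\ell,k}\sum_{a,b,c,e}\big\langle (S_\ell)_{ab};(S_k)_{ce}\big\rangle^2 .
$$

We obtain $e_d'(t)\le-\frac12\lambda^2\,\mathbb E\chi^2(t\hat q)$. Since $e_d(0)=(1+1/d)\operatorname{Tr}\hat q$, it follows that

$$
i_d(\hat q)=\frac14\int_0^1e_d(t)\,dt,\qquad \int_0^\infty\mathbb E\chi^2(t\hat q)\,dt\le\frac{4\operatorname{Tr}\hat q}{\lambda^2}.\tag{8}
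$$

**Matrix identities.** We have

$$
0\preceq\mathcal K\preceq\hat q,\qquad \mathcal K\preceq D^{-1},\qquad \mathcal V\hat q=D\mathcal K,\qquad \mathcal V=\hat q^{-1}-\hat q^{-1}\mathcal K\hat q^{-1}.
$$

By the resolvent identity, $\mathcal K$ and $\mathcal V$ are Lipschitz in $P$ and $\hat q$ for the norm $|\cdot|$, with constants independent of $d$.

## Appendix B. The equation at every width: proof of Theorem 4.1

### B.1 Integration by parts in the noise

Put

$$U_\ell=\sum_k\hat q_{\ell k}(Y_k-S_k),\qquad u_\ell=\langle U_\ell\rangle .$$

Let $E_{ab}$ be the matrix units. Let $\partial^\ell_{ab}$ be $1/d$ times the derivative with respect to $Y_\ell$ in the direction $E_{ab}+E_{ba}$.

The log-likelihood is $-\frac d4\sum\hat q_{\ell k}\operatorname{Tr}[(Y_\ell-S_\ell)(Y_k-S_k)]$ plus a constant. Applying $\partial^\ell_{ab}$ to it gives $-(U_\ell)_{ab}$. Hence

$$
\mathbb E\,\partial^\ell_{ab}f=\mathbb E\big[(u_\ell)_{ab}f\big],\qquad \partial^\ell_{ab}\langle\Psi(S)\rangle=\sum_k\hat q_{\ell k}\big\langle\Psi(S);(S_k)_{ab}\big\rangle .\tag{9}
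$$

We only differentiate polynomials in the entries of $Y$ and in posterior moments of $S$. This class is closed under differentiation, and its members have moments of all orders. All integrations by parts are therefore justified.

For a matrix $F$ with entries in this class, define

$$
(T_\ell F)_{ab}=\sum_c\partial^\ell_{cb}F_{ac},\qquad G_\ell F=Fu_\ell-T_\ell F,\qquad \mathcal E(F)=\mathbb E\sum_\ell\sum_{a,b,c,e}(\partial^\ell_{ce}F_{ab})^2 .
$$

The first identity in (9) gives $(T_\ell F,F')=(F,G_\ell F')$. The second, together with $T_kY_\ell=(1+1/d)\delta_{k\ell}$, gives

$$
T_k\hat S_\ell=(V\hat q)_{\ell k},\qquad K_{\ell k}:=T_ku_\ell=(1+1/d)\hat q_{\ell k}-(\hat qV\hat q)_{\ell k}.\tag{10}
$$

**Lemma B.1 (Commutation relation).** *For all $F$ and $F'$ in this class,*

$$\big|(F',\,T_kG_\ell F-FK_{\ell k})\big|\le d^{-1}\sqrt{\mathcal E(F)\,\mathcal E(F')}.$$

*Proof.* Derivatives commute, so the product rule gives

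$$
(T_kG_\ell F-FK_{\ell k})_{ab}=\sum_{c,e}\big((u_\ell)_{ec}-\partial^\ell_{ec}\big)\,\partial^k_{cb}F_{ae}.
$$

Pair this with $F'$ and integrate by parts. The result is

$$\frac1d\,\mathbb E\sum_{a,b,c,e}(\partial^\ell_{ec}F'_{ab})(\partial^k_{cb}F_{ae}).$$

Each factor contains all four indices exactly once. Cauchy–Schwarz concludes the proof. ∎

### B.2 Integration by parts in the weights

**Lemma B.2.** *For every $d$ and every $Y$,*

$$(\theta_\ell-G_\ell)\hat S_\ell=\theta_\ell^2.\tag{11}$$

*Moreover, $\hat S_\ell$ is positive definite and $\hat S_\ell^{-1}$ is bounded.*

*Proof.* Since $S_\ell=W_\ell W_\ell^\top/(\theta_\ell d)$, the gradient of the log-posterior in $W_\ell$ is $-W_\ell+U_\ell W_\ell/\theta_\ell$. Integrating by parts against $W_\ell$ gives $\langle W_\ell W_\ell^\top(1-U_\ell/\theta_\ell)\rangle=r_\ell$. Dividing by $d$,

$$\langle S_\ell(\theta_\ell-U_\ell)\rangle=\theta_\ell^2 .$$

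By (10), $\langle S_\ell U_\ell\rangle=\hat S_\ell u_\ell-(V\hat q)_{\ell\ell}=G_\ell\hat S_\ell$. This proves (11).

For a unit vector $x$, Cauchy–Schwarz gives

$$
\theta_\ell^4=\big\langle x^\top S_\ell(\theta_\ell-U_\ell)x\big\rangle^2\le (x^\top\hat S_\ell x)\,\big\langle\|S_\ell\|_{\rm op}\|\theta_\ell-U_\ell\|_{\rm op}^2\big\rangle .
$$

The last factor is bounded, because $U=\hat q^{1/2}\Xi$. ∎

### B.3 Closing the equations

Take $D=\operatorname{diag}(\hat P)$ and define the block matrix $N=V\hat q-DK$. Applying $T_k$ to (11) gives $T_k\hat S_\ell=T_kG_\ell\hat P_\ell$. By (10),

$$N_{\ell k}=T_kG_\ell\hat P_\ell-\hat P_\ell K_{\ell k}.$$

Lemma B.1 with $F=\hat P_\ell$ and $F'=N_{\ell k}$ yields

$$
\|N_{\ell k}\|^2\le d^{-1}\sqrt{\mathcal E(\hat P_\ell)\,\mathcal E(N_{\ell k})}.\tag{12}
$$

By (9), $\mathcal E(\hat P_\ell)\le C\,\mathbb E\chi^2$.

To bound the other energy, let $\Psi$ be a matrix polynomial in $S$. Take two independent posterior samples, indexed by $1$ and $2$, and let a bar denote subtraction of the posterior mean. Then

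$$
\sum_k\sum_{a,b,c,e}\langle\Psi_{ab};(S_k)_{ce}\rangle^2=\Big\langle\operatorname{Tr}\big(\bar\Psi^{1\top}\bar\Psi^2\big)\sum_k\operatorname{Tr}\big(\bar S_k^1\bar S_k^2\big)\Big\rangle\le d\,\langle\|\Psi\|_{\rm op}^2\rangle\,\chi .
$$

The last step is Cauchy–Schwarz, together with $\chi^2=\langle(\sum_k\operatorname{Tr}\bar S_k^1\bar S_k^2)^2\rangle$.

Each $N_{\ell k}$ is a linear combination of products of at most three matrices of the form $\langle S_i\rangle$ or $\langle S_iS_j\rangle$. These matrices are bounded. The product rule, (9) and Cauchy–Schwarz therefore give $\mathcal E(N_{\ell k})\le Cd\,(\mathbb E\chi^2)^{1/2}$. Inserting this in (12),

$$
\|N\|^2\le Cd^{-1/2}(\mathbb E\chi^2)^{3/4}.\tag{13}
$$

Formula (10) gives $N=(I+D\hat q)V\hat q-(1+1/d)D\hat q$. Consequently,

$$
V-\mathcal V(\hat P)=(I+D\hat q)^{-1}\big(N\hat q^{-1}+D/d\big).
$$

The matrix $(I+D\hat q)^{-1}=\hat q^{-1}\mathcal K$ has operator norm at most $\|\hat q\|_{\rm op}/\lambda$. Thus (8), (13) and Hölder's inequality give

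$$\int_{t_0}^{t_1}\|V-\mathcal V(\hat P)\|^2\,dt\le Cd^{-1/2}.$$

Finally, (11) reads $\theta_\ell^2\hat P_\ell-\theta_\ell\hat P_\ell u_\ell+(V\hat q)_{\ell\ell}=\theta_\ell^2$. Using $\mathcal V\hat q=D\mathcal K$, we obtain

$$
\nabla_\ell\mathcal F(\hat P)=\hat P_\ell^{-1}\big((\mathcal V(\hat P)-V)\hat q\big)_{\ell\ell}.
$$

Both factors are bounded. By (6), $\|\nabla\mathcal F(\hat P)\|^2\le C\|V-\mathcal V(\hat P)\|$. Integrating over $t$ proves the theorem. ∎

We record a consequence. For large $d$, each of the intervals

$$[1-d^{-1/8},1]\qquad\text{and}\qquad[1,1+d^{-1/8}]$$

contains a value $t_d$ at which the integrand of Theorem 4.1 is $O(d^{-1/8})$. We call such values *good*.

## Appendix C. Optimality of polynomials: proof of Theorem 4.2

### C.1 A bound on the score

**Lemma C.1.** *Under* (U), *there are symmetric matrices $\varepsilon_\ell(Y)$ with $\|\varepsilon_\ell\|\to0$ and $u_\ell\preceq2\theta_\ell+\varepsilon_\ell$.*

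*Proof.* Choose a good $t_d\ge1$. Use primes for the model with signal-to-noise matrix $q'=t_d\hat q$.

Let $\mathrm e_\ell$ be the $\ell$th coordinate vector of $\mathbb R^L$. Cauchy–Schwarz gives $(q')^{-1}\succeq\mathrm e_\ell\mathrm e_\ell^\top/q'_{\ell\ell}$. Adding $D'$ and inverting shows that

$$\mathcal K'_{\ell\ell}\preceq(1/q'_{\ell\ell}+\hat P'_\ell)^{-1}.$$

For $\theta>0$ we have $\sup_{x>0}\big[\frac x{1+x}-\theta^2x\big]=(1-\theta)_+^2$. Therefore, whenever $a>0$ satisfies $a(1-\theta)_+^2\le\theta^2$,

$$
\frac1{1/a+x}-\frac{\theta^2}x\le\theta^2\qquad\text{for all }x>0 .
$$

The left side is 1-Lipschitz in $a$. By (U), the inequality holds for $a=q'_{\ell\ell}$ and $\theta=\theta_\ell$ up to an error $o(1)$, uniformly in $x$. Hence

$$
\theta_\ell u'_\ell=\theta_\ell^2+\mathcal K'_{\ell\ell}-\theta_\ell^2(\hat P'_\ell)^{-1}-\nabla_\ell\mathcal F'(\hat P')\preceq2\theta_\ell^2+o(1)-\nabla_\ell\mathcal F'(\hat P').
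$$

Realize $Y$ as $Y'$ plus independent Gaussian noise. Then $\mathbb E[Y'-S\mid S,Y]=(Y-S)/t_d$, so $u=\mathbb E[u'\mid Y]$. Take conditional expectations in the last display and use that $t_d$ is good. ∎

### C.2 Polynomial approximants

A real polynomial is called *symmetric* if it is invariant under reversing its monomials.

By Lemma B.2, there is $c>0$ such that $\hat S_\ell\succeq c$ with probability tending to one. Applying (7) to polynomials of the form $ff^*$ gives $m_\ell\succeq c$. Also $\|m_\ell\|_{\rm op}\le\|s_\ell\|_{\rm op}$.

All mixed moments of $(s,y)$ are real. Hence $m_\ell$ is an $L^2$ limit of real symmetric polynomials $\pi_n(y)$.

Let $\psi$ be a bounded Lipschitz function. Choose an interval that contains the spectrum of $\pi_n(y)$ and, with probability tending to one, that of $\pi_n(Y)$. Approximate $\psi$ within $1/n$ on this interval by a real polynomial $\psi_n$. Lipschitz functional calculus is Lipschitz in $L^2$, so $\psi_n(\pi_n(y))\to\psi(m_\ell)$ in $L^2$. Both $\psi_n(\pi_n(y))$ and $\psi_n(\pi_n(Y))$ are bounded with constant $\sup|\psi|+1$.

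We can therefore choose real symmetric polynomials $f_\ell$ approximating $m_\ell$, and $h_\ell$ approximating $m_\ell^{-1/2}$, with bounding constants independent of the accuracy. Put $w_\ell=h_\ell^2$. The quantities

$$
\eta=\max_\ell\|f_\ell(y)-m_\ell\|_{L^2},\qquad \kappa=\max_\ell\|w_\ell(y)m_\ell-1\|_{L^2}
$$

can be made arbitrarily small, independently of each other.

For a monomial $w$ in $Y$, direct differentiation gives

$$
T_\ell(wF)=w\,T_\ell F+\sum_{w=w'Y_\ell w''}\Big[w'\,\tau(w''F)+\tfrac1d\,w'(w''F)^\top\Big].\tag{14}
$$

This extends linearly to polynomials. Taking $F=I$ shows that, for any polynomial $f$, the matrix $T_\ell f(Y)$ equals a fixed polynomial in $Y$ up to $o(1)$ in $\|\cdot\|$.

Also $\mathcal E(f(Y))=O(1)$. Since $K_{\ell\ell}\preceq(1+1/d)\hat q_{\ell\ell}$, Lemma B.1 gives

$$
\|G_\ell f(Y)\|^2\le\hat q_{\ell\ell}\|f(Y)\|^2+o(1).\tag{15}
$$

### C.3 The residual vanishes

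From now on, polynomials are evaluated at $Y$ unless stated otherwise. Constants $C$ do not depend on $f$ or $w$, while $C_w$ may depend on $w$. Set

$$
\delta_\ell=\hat S_\ell-f_\ell,\qquad u_\ell^\circ=\sum_k\hat q_{\ell k}(Y_k-f_k),\qquad v_\ell=u_\ell-u^\circ_\ell=-\sum_k\hat q_{\ell k}\delta_k .
$$

Fix $\ell$ and drop it from the notation. Equation (11) becomes

$$
(\theta-G)\delta=fv+b,\qquad b=\theta^2-\theta f+fu^\circ-Tf.\tag{16}
$$

We pair both sides with $w\delta$.

*The left side.* Put $a=T(w\delta)-wT\delta$. Since $G$ is the adjoint of $T$, and $T\delta=\delta u-G\delta$,

$$
(w\delta,G\delta)=(T\delta,w\delta)+(a,\delta)=(\delta u,w\delta)-(G\delta,w\delta)+(a,\delta).
$$

Therefore

$$
\big(w\delta,(\theta-G)\delta\big)=\tfrac12\,\mathbb E\,\tau\big[\delta w\delta\,(2\theta-u)\big]-\tfrac12(a,\delta).
$$

The matrix $\delta w\delta$ is positive semidefinite and bounded. By Lemma C.1, the first term is at least $-o(1)$.

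By (14), $(a,\delta)$ is a finite linear combination of terms $\mathbb E[\tau(w'^\top\delta)\tau(w''\delta)]$, plus $O(1/d)$. By (7), $|(a,\delta)|\le C_w\eta^2+o(1)$.

*The right side.* Both $\delta$ and $v$ are bounded, with constants independent of $f$. Hence

$$
|(w\delta,fv)-(\delta,v)|\le C\|wf-1\|+o(1)\le C(\kappa+\eta)+o(1).
$$

Up to $o(1)$ in $\|\cdot\|$, the matrix $b$ is a fixed polynomial $b^\circ(Y)$. Writing $b=\theta^2-\theta f+Gf-fv$ and using (15) shows that $\|b^\circ(y)\|_{L^2}\le C$. By (7),

$$
\lim_d|(w\delta,b)|=\big|\tau\big[(m-f(y))\,w(y)\,b^\circ(y)\big]\big|\le C\eta .
$$

*Conclusion.* For $\eta\le1$, these estimates give $(\delta_\ell,v_\ell)\ge-C\kappa-C_w\eta-o(1)$ for every $\ell$. On the other hand,

$$\sum_\ell(\delta_\ell,v_\ell)=-\sum_{\ell,k}\hat q_{\ell k}(\delta_\ell,\delta_k)\le-\lambda\|\delta\|^2 .$$

Thus

$$
\lambda\limsup_d\|\hat S-f(Y)\|^2\le C\kappa+C_w\eta .
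$$

Let $\eta\to0$ with $w$ fixed, and then let $\kappa\to0$. This proves that $\limsup_d\|\hat S-f(Y)\|\to0$ as $\eta\to0$. Part 1 follows by the triangle inequality.

### C.4 The limiting equation and error

The approximants are uniformly bounded. It follows that all joint moments of $(Y,\hat P)$ converge in $L^1$ to those of $(y,p^\star)$. Both $\hat P_\ell$ and $\hat P_\ell^{-1}$ are bounded. Polynomial approximation of the inverse and the logarithm then gives convergence in $L^1$ of

$$\mathcal F(\hat P),\qquad |\nabla\mathcal F(\hat P)|^2,\qquad \tau[\mathcal V_{\ell k}(\hat P)]\tag{17}$$

to the corresponding quantities at $(y,p^\star)$. Also,

$$M^{(d)}_{\ell k}\to M_{\ell k}:=\tau[(s_\ell-m_\ell)(s_k-m_k)].$$

Condition (U) holds at $t\hat q$ for all $t\in(0,1]$. Hence $e_d(t)\to e(t):=\operatorname{Tr}(\hat qM(t\hat q))$ on that interval. By (8) and dominated convergence, $i_d\to\frac14\int_0^1e(t)\,dt$.

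It remains to remove the averaging in Theorem 4.1. The function $e(t)$ is an infimum, over polynomial estimators, of continuous functions of $t$. Therefore $\limsup_{t\uparrow1}e(t)\le e(1)$.

Choose a good $t_d\le1$. Realize the corresponding observation $Y'$ as $Y$ plus independent noise, so that $\hat S'=\mathbb E[\hat S\mid Y']$. For every fixed $t<1$ and all large $d$, monotonicity of $e_d$ gives

$$
\lambda\|\hat S-\hat S'\|^2\le e_d(t_d)-e_d(1)\le e_d(t)-e_d(1).
$$

Letting $d\to\infty$ and then $t\uparrow1$ shows that $\|\hat S-\hat S'\|\to0$. Clearly $\|Y-Y'\|\to0$ as well.

The maps $\mathcal K$ and $\mathcal V$ are Lipschitz. The inverses are controlled by (6) and the identity $\hat P^{-1}-\hat P'^{-1}=\hat P^{-1}(\hat P'-\hat P)\hat P'^{-1}$, applied in each layer. Since $t_d$ is good, we conclude that, at $\hat q$ itself,

$$
\|\nabla\mathcal F(\hat P)\|\to0,\qquad M^{(d)}_{\ell k}-\mathbb E\,\tau[\mathcal V_{\ell k}(\hat P)]\to0 .
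$$

Together with the convergence in (17), this proves parts 2 and 3. ∎

## Appendix D. The convex program: proof of Theorem 3.1

Throughout this appendix $\theta_\ell\ge1$, so (U) holds for every $\hat q$.

### D.1 Convexity and the algorithm

For symmetric matrices $H_\ell$, put $H=\operatorname{diag}(H_1,\dots,H_L)$. The second derivative of $\mathcal F$ in this direction is

$$
\sum_{\ell,k}\theta_\ell\theta_k\hat q_{\ell k}\,\tau(H_\ell H_k)+\sum_\ell\theta_\ell^2\,\tau(P_\ell^{-1}H_\ell P_\ell^{-1}H_\ell)-\frac1d\operatorname{Tr}(\mathcal KH\mathcal KH).
$$

Since $0\preceq\mathcal K\preceq D^{-1}$,

$$\operatorname{Tr}(\mathcal KH\mathcal KH)\le\operatorname{Tr}(D^{-1}H\mathcal KH)\le\operatorname{Tr}(D^{-1}HD^{-1}H).$$

The second sum therefore dominates the last term, and the second derivative is at least $\lambda|H|^2$. The functional $\mathcal F$ is nonnegative, and it diverges at infinity and at the boundary of the cone. It thus has a unique minimizer $P^\star$.

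Write $\mathcal F=\Phi-\sum_\ell\theta_\ell^2\tau(\log P_\ell)$. Then $\nabla_\ell\Phi=B_\ell$, and the Hessian of $\Phi$ has norm at most $\Lambda$. Algorithm 1 is a proximal gradient method [25]: $P^{(n+1)}$ minimizes

$$
\sum_\ell\tau\big[B_\ell(P^{(n)})P_\ell-\theta_\ell^2\log P_\ell\big]+\tfrac\Lambda2|P-P^{(n)}|^2 .
$$

The upper and lower Taylor bounds for $\Phi$ imply

$$\mathcal F(P^{(n+1)})\le\mathcal F(P)+\Lambda|P-P^{(n)}|^2\qquad\text{for all }P.$$

Take $P=(1-\gamma)P^{(n)}+\gamma P^\star$ with $\gamma=\lambda/(\lambda+2\Lambda)$, so that $\Lambda\gamma^2=\frac\lambda2\gamma(1-\gamma)$. Strong convexity gives

$$
\mathcal F(P^{(n+1)})-\min\mathcal F\le(1-\gamma)\big(\mathcal F(P^{(n)})-\min\mathcal F\big).
$$

Part 1 follows from $\frac\lambda2|P-P^\star|^2\le\mathcal F(P)-\min\mathcal F$ and the boundedness of $Y$.

### D.2 The denoiser and its error

Strong convexity also gives

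$$
|\hat P-P^\star|\le\lambda^{-1}|\nabla\mathcal F(\hat P)|,\qquad 0\le\mathcal F(\hat P)-\min\mathcal F\le(2\lambda)^{-1}|\nabla\mathcal F(\hat P)|^2 .
$$

By Theorem 4.2, $\|\nabla\mathcal F(\hat P)\|\to0$. This proves part 2. Formula (4) follows from Theorem 4.2 because $\mathcal V$ is Lipschitz.

The Hessian computation applies equally to $\mathcal F_\infty$, so its stationary point $p^\star$ is its unique minimizer. The convergence in (17) now gives $\mathbb E\min\mathcal F\to\min\mathcal F_\infty$.

### D.3 The free entropy

Fix $(S,\Xi)$ and put $Y^t=S+(t\hat q)^{-1/2}\Xi$. Write $\theta P=(\theta_\ell P_\ell)_\ell$. At signal-to-noise matrix $t\hat q$, the functional is

$$
\mathcal F_t(P)=\tfrac12\big|\Xi+\sqrt t\,\hat q^{1/2}(S-\theta P)\big|^2+\sum_\ell\theta_\ell^2\tau(P_\ell-1-\log P_\ell)+\tfrac1d\log\det(I+t\hat qD).
$$

Let $\phi(t)=\min\mathcal F_t$, attained at $P^\star=P^\star(Y^t)$. By the implicit function theorem, $\phi$ is continuously differentiable for $t>0$. Differentiating at the minimizer gives

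$$
\phi'(t)=\frac12\sum_{\ell,k}\hat q_{\ell k}\,\tau\big[(Y^t_\ell-\theta_\ell P^\star_\ell)(S_k-\theta_kP^\star_k)\big]+\sum_{\ell,k}\hat q_{\ell k}\,\tau\big[\mathcal V_{\ell k}(P^\star)\big],
$$

where $\mathcal V$ is evaluated at $t\hat q$.

The minimizer is a function of $Y^t$. In the expectation of the first sum we may therefore replace $S_k$ by $\hat S_k$. That expectation tends to zero by part 2. By (4), the expectation of the second sum tends to $e(t)$.

For $t\in[t_0,1]$ we have $|Y^t-\theta P^\star|^2\le2\mathcal F_t(I,\dots,I)/(t_0\lambda)$, and the second sum lies in $[0,L/t_0]$. Thus $\mathbb E|\phi'(t)|$ is bounded uniformly in $d$ and $t$. Dominated convergence gives

$$
\mathbb E\phi(1)-\mathbb E\phi(t_0)\longrightarrow\int_{t_0}^1e(t)\,dt.\tag{18}
$$

We finally control $\phi$ near zero. Testing at $P_\ell=I$ gives $\mathbb E\phi(t)\le\frac12\mathbb E|\Xi|^2+C\sqrt t$ for $t\le1$.

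For the lower bound, the inequality $x-1-\log x\ge x/2-\log2$ gives

$$\sum_\ell\tau(P^\star_\ell)\le2\mathcal F_t(I,\dots,I)+2L\log2 .$$

Expand the square in $\mathcal F_t(P^\star)$ and discard all nonnegative terms except $\frac12|\Xi|^2$. Since $|\tau(\Xi_kP^\star_\ell)|\le\|\Xi_k\|_{\rm op}\tau(P_\ell^\star)$, we obtain $\mathbb E\phi(t)\ge\frac12\mathbb E|\Xi|^2-C\sqrt t$. In both bounds, $C$ is independent of $d$ and $t$.

We have $\mathbb E|\Xi|^2=L(1+1/d)$. Letting $t_0\downarrow0$ in (18) and using (8),

$$
\lim_d\mathbb E\min\mathcal F-\frac L2=\int_0^1e(t)\,dt=4\lim_d i_d(\hat q).
$$

This is (5). ∎
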